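# Distance-based regression analysis: the exact range of the chi-squared mixture approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Distance-based regression tests for association between predictors and a similarity matrix of responses. Shi, Zhang, Liu and Li approximated the null distributions of its pseudo-$F$ and square-root $F$-type statistics by chi-squared mixtures. They worked with a fixed kernel, a fixed number $m$ of predictors and, for the square root, a summability assumption. We let the similarity matrix, $m$ and the predictor law all vary with the sample size $n$. The approximation is shown to hold for all well-conditioned predictor laws of bounded kurtosis if and only if $(m+r)/n+m\delta\to0$. Here $r$ is the effective rank of the matrix used in the test and $\delta$ is the relative dispersion of its diagonal. In particular, the summability assumption can be removed. We also obtain the null distribution of a standardized statistic when $m$ and $r$ may be proportional to $n$. Exact thresholds are worked out for Gaussian and categorical responses.

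**Keywords** Chi-squared-type mixture, Effective rank, Many predictors, Pseudo-$F$ test, Similarity matrix.

## 1 Introduction

Distance-based regression relates pairwise similarities between subjects to their predictors. It arose in ecology (McArdle and Anderson, 2001) and is now used for gene expression (Zapala and Schork, 2006) and microbiome data (Chen et al., 2012). In such studies the responses, and often the predictors, are numerous relative to the sample size.

The significance of the pseudo-$F$ statistic is usually found by permutation. Analytic substitutes were given by Minas and Montana (2014) and McArtor et al. (2017). Building on Gretton et al. (2009) and Zhang et al. (2012), Shi et al. (2021, Theorems 1 and 2) proved chi-squared mixture approximations for this statistic and for a square-root version. Their kernel and predictor law are fixed. For the square root they also assume that the square roots of the kernel eigenvalues are summable and are estimated consistently in $\ell^1$. Edelmann (2026) justified the corresponding approximation for generalized distance covariance under first moments, again for fixed laws and without a square root.

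More is known for classical statistics. Box and Watson (1962) found that the robustness of the scalar $F$ test depends jointly on the error kurtosis and the leverages. Later work on that test includes Calhoun (2011), Anatolyev (2012), Steinberger (2016) and Xia et al. (2026). Li et al. (2026) characterized the validity of the $F$ approximation to Hotelling's statistic for symmetric independent entries. For general responses and many predictors, Liu et al. (2026) gave sufficient conditions for the normality of a U-statistic that involves neither the hat matrix of the tested predictors nor a matrix square root.

We determine exactly when the mixtures of Shi et al. are valid. Theorem 1 gives one necessary and sufficient condition, computable from the responses, that covers both statistics and every positive semidefinite similarity matrix. The coordinates of the predictors need not be independent. Theorem 2 gives a corrected approximation that extends to $m$ and $r$ proportional to $n$. For fixed kernels, Theorem 3 removes the summability assumption and gives a moment condition under which the exact range is $m=o(n)$.

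Section 2 defines the statistics, Section 3 states the results, and Section 4 applies them to two response models. Section 5 concludes. The proofs are in the Appendix.

## 2 Test statistics

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms. The coordinate vectors are $e_i$, and $\lambda_i(A)$ are the eigenvalues of $A$. Throughout, $n\ge4$ and $\limsup m/n<1$.

Let $S=(s_{ij})$ be a positive semidefinite similarity matrix of responses $y_1,\dots,y_n$. Let $X$ have i.i.d. rows $x_i\in\mathbb R^m$ with mean $\mu$ and positive definite covariance $\Delta$. The null hypothesis, assumed from now on, is that $X$ is independent of the responses. Put $H_X=X(X^\top X)^{-1}X^\top$, $H=I_n-\mathbf 1\mathbf 1^\top/n$ and $\tilde S=HSH$.

For a nonzero positive semidefinite matrix $A$ with $A\mathbf 1=0$, computed from the responses, let
$$T=\frac{\operatorname{tr}(H_XA)/m}{\operatorname{tr}((I_n-H_X)A)/(n-m)},$$
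with $T=\infty$ if this is undefined. The choices $A=\tilde S$ and $A=\tilde S^{1/2}$ give $T_{pseudo}$ and $T_{sqrt}$. In both cases the mixture of Shi et al. is
$$M=\frac1{m\operatorname{tr}A}\sum_{i=1}^n\lambda_i(A)\xi_i,\qquad \xi_i=\varpi_i+\rho\varrho_i,\qquad \rho=\frac1{1+\mu^\top\Delta^{-1}\mu},$$
where all $\varpi_i\sim\chi^2_{m-1}$ and $\varrho_i\sim\chi_1^2$ are independent. Set $m_1=m-1+\rho$ and $m_2=m-1+\rho^2$. For a symmetric $C\neq0$, the standardized mixture is
$$G(C)=\frac{\sum_i\lambda_i(C)(\xi_i-m_1)}{\sqrt{2m_2}\,\|C\|}.$$

Let $a$ be the centered diagonal of $A$, that is, $a_i=A_{ii}-\operatorname{tr}A/n$. Our criterion uses
$$r=\frac{(\operatorname{tr}A)^2}{\|A\|^2},\qquad \delta=\frac{|a|^2}{\|A\|^2},\qquad \Lambda=\frac{m+r}{n}+m\delta .$$

Any symmetric $A$ with $A\mathbf 1=0$ can be written as
$$A=\frac{\operatorname{tr}A}{n-1}H+\frac n{n-2}H\operatorname{diag}(a)H+\dot A,\tag{1}$$
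where $\dot A$ has zero diagonal and zero row sums. This is the U-centering of Székely and Rizzo (2014). Define $b$ and $\dot B$ in the same way from $B=HH_XH$. The standardized statistic is
$$T^*=\frac1\sigma\Big(\operatorname{tr}(AB)-\frac{\operatorname{tr}A\operatorname{tr}B}{n-1}\Big),\qquad 
\sigma^2=\frac{n^2|a|^2|b|^2}{(n-2)^2(n-1)}+\frac{2\|\dot A\|^2\|\dot B\|^2}{n(n-3)} .$$
Its value is immaterial when it is undefined.

## 3 Theoretic properties and implementation

Let $U$ have rows $u_i=(\Delta+\mu\mu^\top)^{-1/2}x_i$. We call a sequence of predictor laws *admissible* if it satisfies two conditions.

- **(C1)** For some $K$ not depending on $n$, $E\{t^\top(x_1-\mu)\}^4\le K(t^\top\Delta t)^2$ for all $t\in\mathbb R^m$.
- **(C2)** $\lim_{\eta\downarrow0}\limsup_n\Pr\{\lambda_{\min}(U^\top U)<\eta n\}=0$.

For a fixed law, these reduce to the finite fourth moments assumed by Shi et al. When $m=o(n)$, (C2) follows from (C1). Indeed, Oliveira (2016) proves under such a fourth-moment bound that $\lambda_{\min}(U^\top U/n)\ge1-C_K\sqrt{(m+\log(2/\alpha))/n}$ with probability at least $1-\alpha$.

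Let $d_K$ be the Kolmogorov distance between laws, conditional on the responses. It controls the error of p-values at every level. We say that *the mixture is valid* if $d_K(T,M)\to0$ in probability for every admissible sequence.

### 3.1 Asymptotic null distributions

Let $\pi$ be a uniform random permutation, and put $B^\pi=(B_{\pi(i)\pi(j)})$ and $b^\pi=(b_{\pi(i)})$. The first lemma is the classical permutation variance formula (Mantel, 1967; see also Zhang, 2026).

**Lemma 1.** *For symmetric $A,B$ with zero row sums,*
$$\operatorname{tr}(AB)=\frac{\operatorname{tr}A\operatorname{tr}B}{n-1}+\frac n{n-2}a^\top b+\operatorname{tr}(\dot A\dot B).\tag{2}$$
*If $B$ is replaced by $B^\pi$, the last two terms are centered and uncorrelated, and their variances are the two summands of $\sigma^2$.*

The second lemma controls the hat matrix, including the case of $m$ proportional to $n$.

**Lemma 2.** *For admissible predictors and $B=HH_XH$:*

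(a) $\operatorname{tr}B=m_1+O_P(\sqrt{m_2/n})$ *and* $\sum_iB_{ii}^2=O_P(mm_2/n)$;

(b) $\|\dot B\|_{op}^2=O_P(m_2/m)$ *and* $\sum_{i,j}\dot B_{ij}^4=O_P(m_2^2/n^2)$;

(c) $m_2/\|\dot B\|^2=O_P(1)$, *and this ratio tends to $1$ in probability if $m=o(n)$.*

We also need a permutation central limit theorem in which the linear part need not dominate. Earlier results for such statistics include Barbour and Eagleson (1986) and Zhao et al. (1997). We prove a version suited to Lemma 2, using exchangeable pairs (Stein, 1986) and the second-order Poincaré idea of Chatterjee (2009).

**Lemma 3.** *Let $C,D$ be nonrandom symmetric $n\times n$ matrices with zero diagonals and zero row sums, and let $a,b\perp\mathbf 1$ be nonrandom. Suppose that*
$$\|C\|=O(1),\qquad \sum_{i,j}D_{ij}^4=O(n^2),\qquad |a|^2|b|^2=O(n),$$
$$\max_i|Ce_i|\to0,\qquad \|C\|_{op}\|D\|_{op}=o(n),\qquad \sum_ia_i^4\sum_jb_j^4=o(n).$$
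*If $W=a^\top b^\pi+\operatorname{tr}(CD^\pi)$ has variance tending to $1$, then $W\Rightarrow N(0,1)$.*

These lemmas lead to the main result.

**Theorem 1.** *The mixture is valid if and only if*
$$\Lambda=\frac{m+r}n+m\delta\longrightarrow0\quad\text{in probability}.$$

No model for the responses is assumed. When $\Lambda\to0$, (C2) is automatic, so the approximation is uniform over all laws satisfying (C1) with a given $K$. The next theorem puts no restriction on $r$, permits $m\asymp n$, and allows $A$ to be indefinite.

**Theorem 2.** *Let the predictors be admissible, and let $A$ be symmetric with $A\mathbf 1=0$, scaled so that $\|\dot A\|=1$. Suppose that $\max_i|\dot Ae_i|\to0$ and that either*

(i) $m|a|^2\to0$, *or*

(ii) $\|\dot A\|_{op}^2/m\to0$ *and* $\sum_ia_i^4\sum_jb_j^4/(n\sigma^4)\to0$.

*Then $d_K(T^*,G(\dot A))\to0$. All these limits are in probability.*

### 3.2 Fixed kernels

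Now let the $y_i$ be i.i.d. from a fixed law, and let $s_{ij}=\langle\phi(y_i),\phi(y_j)\rangle$ for a fixed measurable map $\phi$ into a separable Hilbert space. Assume that $\phi(y_1)$ is not almost surely constant and that $Es_{11}<\infty$. Let $\lambda_1^*\ge\lambda_2^*\ge\cdots$ be the positive eigenvalues of the centered kernel, with orthonormal eigenfunctions $\varphi_j$. For $\gamma\in\{1,1/2\}$ put
$$\kappa_\gamma=\sum_j(\lambda_j^*)^\gamma\varphi_j(y_1)^2 .$$
Shi et al. assume $E\kappa_1^2<\infty$, and their summability assumption is $E\kappa_{1/2}<\infty$.

To apply Theorem 1 to $T_{sqrt}$ we must bound the diagonal of a matrix square root. The next lemma does this without a lower bound on any eigenvalue.

**Lemma 4.** *Let $F:\ell^2\to\mathbb R^n$ be bounded and linear, let $Q=FF^\top$, and let $\Theta$ be a symmetric Hilbert–Schmidt operator. If $A\succeq0$ and $A^2\preceq Q^2+F\Theta F^\top$, then $A\preceq Q+Q'$ for some symmetric $Q'$ with $\|Q'\|\le\frac32\|\Theta\|$.*

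**Theorem 3.** *Let $A=\tilde S^\gamma$ with $\gamma\in\{1,1/2\}$.*

(a) *If $m$ is bounded, the mixture is valid.*

(b) *If $E\kappa_\gamma^2<\infty$, the mixture is valid if and only if $m=o(n)$. Moreover, $d_K(T^*,G(\dot A))\to0$ in probability for every admissible sequence, including those with $m\asymp n$.*

(c) *If $E\kappa_\gamma<\infty$ and $E\kappa_\gamma^2=\infty$, the mixture is not valid for some sequence $m=o(n)$.*

Part (a) gives both theorems of Shi et al. under $Es_{11}<\infty$ and without their Assumption 1. That assumption already fails for $s_{ij}=\min(y_i,y_j)$ with uniform responses on $[0,1]$, where $\lambda_j^*\propto j^{-2}$. For $\gamma=1$ and a fixed predictor law, part (a) is close to the result of Edelmann (2026).

### 3.3 Computation

Given $A$ and $B$, the quantities $\Lambda$, $\sigma$ and $T^*$ take $O(n^2)$ operations. A p-value based on Theorem 2 is obtained as follows.

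***Step 1.*** Compute $T^*$, the eigenvalues of $\dot A$, and $\hat\rho=1-\mathbf 1^\top H_X\mathbf 1/n$.

***Step 2.*** Simulate copies of $G(\dot A)$ with $\hat\rho$ in place of $\rho$.

***Step 3.*** Report the proportion of copies that exceed $T^*$.

Conditionally on the data, using $\hat\rho$ changes $G(\dot A)$ by at most $2|\hat\rho-\rho|/\sqrt{m_2}$ in $L^2$. This is $O_P(n^{-1/2})$ by (4) below, so Theorem 2 is unaffected.

## 4 Applications

Shi et al. remark that their results place no restriction on the dimension of the responses. For the accuracy of p-values, a restriction does appear once this dimension grows with $n$.

**Proposition 1.** *Let the $y_i$ be i.i.d. $N(0,I_k)$ and let $s_{ij}=y_i^\top y_j$. For each of $T_{pseudo}$ and $T_{sqrt}$, the mixture is valid if and only if $m+k=o(n)$.*

The two statistics can also have different ranges, even for a fixed bounded kernel.

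**Proposition 2.** *Let the $y_i$ be i.i.d. with $\Pr(y_i=j)=p_j\propto j^{-\beta}$ for $j\ge1$, where $\beta>1$, and let $s_{ij}=1\{y_i=y_j\}$. The mixture is valid for $T_{pseudo}$ if and only if $m=o(n)$. It is valid for $T_{sqrt}$ if and only if $m=o(n^{1-1/\beta})$.*

Thus every exponent in $(0,1)$ occurs as an exact threshold for $T_{sqrt}$. In this model $p_{j+1}\le\lambda_j^*\le p_j$ by interlacing, so the summability assumption holds exactly when $\beta>2$. It is therefore not needed for a diverging $m$, and it does not guarantee the full range $m=o(n)$.

## 5 Conclusion

The chi-squared mixture fails in exactly three ways: the predictors are too many, the effective rank is too large, or the diagonal of $A$ is too uneven for the number of predictors. The single quantity $\Lambda$ detects all three, and $T^*$ corrects them under the conditions of Theorem 2.

Necessity in Theorem 1 refers to validity over all admissible laws, since errors may cancel for one particular law. The conditions of Theorem 2 are only shown to be sufficient, and we give no rates of convergence.

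## Appendix

### Preliminaries

Write $P=H_X$. The symbol $\lesssim$ hides constants independent of $n$, and $\circ$ is the entrywise product. We pass to subsequences freely.

Let $\nu=Eu_1$, and let $V$ have rows $v_i=u_i-\nu$. Then $Eu_1u_1^\top=I$ and $|\nu|^2=1-\rho$. Hence $\Gamma=\operatorname{cov}(u_1)=I-\nu\nu^\top$ has eigenvalues $1,\dots,1,\rho$, and
$$m\rho^2\le m_2\le m_1^2\le mm_2,\qquad \|\Gamma\|_{op}^2\le2m_2/m.\tag{3}$$

Say that a random vector $w$ has kurtosis at most $K$ if $E(t^\top w)^4\le K\{E(t^\top w)^2\}^2$ for all $t$. By Minkowski's inequality, this implies $E|w|^4\le K(E|w|^2)^2$. The property is preserved by linear maps and, for $K\ge3$, by sums of independent centered vectors. Under (C1), both $u_i$ and $v_i$ have bounded kurtosis.

Let $G=\sum_jc_j(z_j^2-1)$ have variance one, with independent standard normal $z_j$. Then $EG^4\le15$ and $|Ee^{itG}|\le(1+2t^2)^{-1/4}$. So any sequence $G_n$ of such variables is tight, and its weak limit points have mean $0$, variance $1$ and no atoms. By Pólya's theorem, $d_K(Z_n,G_n)\to0$ is then equivalent to pointwise convergence to zero of the difference of characteristic functions. It is unaffected by replacing $Z_n$ with $(1+o_P(1))Z_n+o_P(1)$. If $\max_j|c_j|\to0$, then $G_n\Rightarrow N(0,1)$.

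Finally, for independent $g_i\sim N(0,\Gamma)$ and $\|C\|=1$, $G(C)$ has the law of
$$(2m_2)^{-1/2}\Big(\sum_{i,j}C_{ij}g_i^\top g_j-m_1\operatorname{tr}C\Big).$$
As a function of symmetric $C$, this expression is a linear isometry into $L^2$.

### Proof of Lemma 1

The diagonal of $H\operatorname{diag}(a)H$ is $(1-2/n)a$. It follows that the three types of matrices in (1) are mutually orthogonal and that (2) holds.

For $i\ne j$ and any $k$, zero row sums give $E(\dot B^\pi_{ij}\mid\pi(k))=0$. So the two terms are centered and uncorrelated. Also $\operatorname{var}(a^\top b^\pi)=|a|^2|b|^2/(n-1)$.

Sum $\dot A_{ij}\dot A_{kl}$ over $i\neq j$, $k\ne l$, with the two pairs sharing two, one or no indices. The results are $2\|\dot A\|^2$, $-4\|\dot A\|^2$ and $2\|\dot A\|^2$, and likewise for $\dot B$. In falling factorials, the numbers of terms are $2(n)_2$, $4(n)_3$ and $(n)_4$. The remaining variance is therefore $\|\dot A\|^2\|\dot B\|^2$ times
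$$\frac2{(n)_2}+\frac4{(n)_3}+\frac4{(n)_4}=\frac2{n(n-3)}.\qquad\square$$

### Proof of Lemma 2

(a) The matrices $B$ and $PHP=P-(P\mathbf 1)(P\mathbf 1)^\top/n$ have the same eigenvalues. Apart from zeros, these are $1$, repeated $m-1$ times, and $\hat\rho$.

Put $\varepsilon_i=1-\nu^\top u_i=\rho-\nu^\top v_i$. Then $E\varepsilon_iu_i=0$, $E\varepsilon_i^2=\rho$ and $E\varepsilon_i^4\lesssim\rho^2$. Also $n\hat\rho=|\varepsilon|^2-\varepsilon^\top P\varepsilon$ and $E|U^\top\varepsilon|^2\lesssim nm\rho$. By (C2),
$$\hat\rho=\rho\{1+O_P(n^{-1/2}+m/n)\}=\rho\{1+O_P(\sqrt{m/n})\}.\tag{4}$$
With (3), this proves the claim on $\operatorname{tr}B$. It also gives $\|B\|^2=m_2(1+o_P(1))$ and $\|B\|_{op}^2=O_P(m_2/m)$.

The second claim follows from $B_{ii}\le|v_i-\bar v|^2/\lambda_{\min}(U^\top U)$ and $E|v_i-\bar v|^4\lesssim m_1^2\le mm_2$. In the same way, $\sum_iP_{ii}^2=O_P(m^2/n)$.

(b) By (1), $\|\dot B\|_{op}\lesssim\|B\|_{op}$, and $|\dot B_{ij}-B_{ij}|\lesssim\|B\|_{op}/n$ for $i\ne j$. It remains to bound $\sum_{i\ne j}B_{ij}^4$. For $m=1$, use $\sum B_{ij}^4\le(\sum B_{ii}^2)^2$.

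For $m\ge2$ we have $m_2\ge m/2$. Since $|(P\mathbf 1)_i|\le\sqrt{nP_{ii}}$,
$$|B_{ij}-P_{ij}|\le\sqrt{P_{ii}/n}+\sqrt{P_{jj}/n}+1/n .$$
So it suffices to prove $\sum_{i\ne j}P_{ij}^4=O_P(m^2/n^2)$.

Fix $\eta>0$, and put $R_i=\sum_{j\ne i}u_ju_j^\top$ and $\Omega_i=\{\lambda_{\min}(R_i)\ge\eta n\}$. Choose a unit eigenvector $t_i$ for the smallest eigenvalue of $R_i$, as a function of $R_i$. It is independent of $u_i$. If $\lambda_{\min}(U^\top U)\ge2\eta n$ and $\Omega_i$ fails, then $(t_i^\top u_i)^2\ge\eta n$, which has probability $O(n^{-2})$. By (C2) and a union bound, we may work on $\bigcap_i\Omega_i$ and let $\eta\downarrow0$ afterwards.

On $\Omega_i$, the Sherman–Morrison formula gives
$$P_{ij}=\frac{u_j^\top R_i^{-1}u_i}{1+q_i},\qquad q_i=u_i^\top R_i^{-1}u_i=\frac{P_{ii}}{1-P_{ii}}\le\frac{|u_i|^2}{\eta n}.$$
For $j\ne i$, integrating first over $u_i$ yields $E(P_{ij}^4;\Omega_i)\lesssim E|u_j|^4/(\eta n)^4\lesssim m^2/n^4$. This proves (b).

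(c) By (2),
$$\|B\|^2\ge\|\dot B\|^2\ge\|B\|^2-\frac n{n-2}\sum_iB_{ii}^2\ge\sum_{i\ne j}B_{ij}^2-4 .$$
Together with (a), this settles the case $m=o(n)$. Otherwise we may assume $m\to\infty$. By the Cauchy–Schwarz inequality,
$$m^2\le\sum_iq_i\sum_iP_{ii}(1-P_{ii})=O_P(m)\sum_{i\ne j}P_{ij}^2 .$$
Since $\|B-P\|\le2$, the claim follows. $\square$

### Proof of Lemma 3

We write $D,b$ for $D^\pi,b^\pi$, and put $W_1=a^\top b$, $W_2=\operatorname{tr}(CD)$ and $N=2CD+ab^\top$. The matrix $N$ has zero row and column sums. Since $\|D\|^2=O(n^2)$, Lemma 1 shows that $W_1$ and $W_2$ have bounded variances. The hypothesis $\operatorname{var}W\to1$ is used only in Step 4.

*Step 1: increments.* For functions of $\pi$, define
$$\nabla_{ij}F=F(\pi\circ(i\,j))-F(\pi),\qquad \mathcal E(F,F')=\frac1{4n}\sum_{i,j}\nabla_{ij}F\,\nabla_{ij}F',\qquad \mathcal E(F)=\mathcal E(F,F).$$
By symmetry, $E\mathcal E(F,F')=-(2n)^{-1}E(F\sum_{i,j}\nabla_{ij}F')$. The walk that transposes two independent uniform indices has spectral gap $2/n$ (Diaconis and Shahshahani, 1981). Equivalently,
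$$\operatorname{var}F\le E\mathcal E(F).\tag{5}$$

With $e=e_i-e_j$, the transposition has matrix $I-ee^\top$. Hence, for a fixed symmetric $L$ and a fixed vector $c$,
$$\nabla_{ij}\{\operatorname{tr}(LD)+c^\top b\}=-e^\top(2LD+cb^\top)e-2D_{ij}\,e^\top Le .\tag{6}$$
In particular $\nabla_{ij}W=-e^\top Ne+4C_{ij}D_{ij}$. Summing (6) gives $\sum\nabla_{ij}W_1=-2nW_1$ and $\sum\nabla_{ij}W_2=-4(n-1)W_2$. Therefore $E\mathcal E(W)=O(1)$, and
$$E(FW)=E\mathcal E(F,W'),\qquad W'=W_1+\frac n{2(n-1)}W_2 .\tag{7}$$

*Step 2: four small quantities.* Put
$$\epsilon_1=\Big(\frac1n\sum_{i,j}N_{ij}^4+\sum_iN_{ii}^4\Big)^{1/2},\quad \epsilon_2=\frac{\|C^2\circ D^2\|}n,\quad \epsilon_3=\|C\circ D\|_{op}^2,\quad \epsilon_4=\frac{\|C\|_{op}^2\|D\|_{op}^2}{n^2}.$$
We claim that $E\epsilon_l^2\to0$ for each $l$. The hypotheses give $\epsilon_4\to0$, $ED_{12}^4=O(1)$, $\tau:=\sum_i|Ce_i|^4\to0$ and $\omega:=n^{-4}\operatorname{tr}C^4\operatorname{tr}D^4\lesssim\epsilon_4$.

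If $\zeta_k$ are exchangeable with zero sum, then $E(\sum c_k\zeta_k)^4\lesssim|c|^4E\zeta_1^4$. To see this, center $c$, which leaves the sum unchanged, and expand according to which indices coincide. Each mixed moment is at most $E\zeta_1^4$ in absolute value. Its coefficient is a fixed linear combination of $|c|^4$ and $\sum c_k^4$.

Applying this to $(D_{kj})_{k\ne j}$ gives $E(CD)_{ij}^4\lesssim|Ce_i|^4$. Thus $E\epsilon_1^2\lesssim\tau+n^{-1}\sum a_i^4\sum b_j^4\to0$, and consequently
$$\frac1n\sum_{i,j}E(\nabla_{ij}W)^4\lesssim E\epsilon_1^2+\frac\tau n\to0.\tag{8}$$

Next, $E(D^2)_{11}^2=O(n^2)$ and $E(D^2)_{12}^2\le\operatorname{tr}D^4/(n)_2$. Hence $E\epsilon_2^2\lesssim\tau+\omega$.

Finally, $\epsilon_3^2\le\operatorname{tr}(C\circ D)^4$, which is a sum over closed walks $(i,j,k,l)$. The walks with $i=k$ or $j=l$ contribute at most $2\tau ED_{12}^4$ in expectation. The sum of $C_{ij}C_{jk}C_{kl}C_{li}$ over distinct indices lies between $\operatorname{tr}C^4-2\sum_i(C^2)_{ii}^2$ and $\operatorname{tr}C^4$, so its absolute value is at most $\operatorname{tr}C^4$. The same holds for $D$. The walks with distinct indices therefore contribute $O(\omega)$, which proves the claim.

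*Step 3: concentration of $\mathcal E(W)$.* Put $\Psi^2=\|N+N^\top\|^2/(4n)+\sum_iN_{ii}^2/2$. Zero row and column sums give
$$\frac1{4n}\sum_{i,j}(e^\top Ne)^2=\Psi^2+\frac{(\operatorname{tr}N)^2}{2n}.$$
Since $\operatorname{tr}N=W_1+2W_2$ and $\|C\circ D\|^2/n\le\epsilon_3$, we have $\mathcal E(W)^{1/2}-\Psi\to0$ in $L^2$.

By duality, $\Psi$ is the maximum of $\operatorname{tr}(\Theta N)$ over $\Theta=n^{-1/2}\Theta_1+2^{-1/2}\Theta_2$, where $\Theta_1$ is symmetric, $\Theta_2$ is diagonal and $\|\Theta_1\|^2+\|\Theta_2\|^2\le1$. If $\Theta$ is held fixed at a maximizer for $\pi$, the negative part of $\nabla_{ij}\Psi$ is at most $|\nabla_{ij}\operatorname{tr}(\Theta N)|$. As $\nabla_{ij}\Psi$ has a symmetric law, (5) gives
$$\operatorname{var}\Psi\le2E\sup_\Theta\mathcal E(\operatorname{tr}(\Theta N)).$$
Write $q(Y)=\|Y\|^2/n+\sum_iY_{ii}^2$. Formula (6), with $L=\Theta C+C\Theta$ and $c=\Theta a$, yields
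$$\mathcal E(\operatorname{tr}(\Theta N))\lesssim q(\Theta N)+q(C\Theta D)+\frac1n\sum_{i,j}D_{ij}^2(e^\top Le)^2 .\tag{9}$$
Since $\mathcal E^{1/2}$ is a seminorm, we may treat the two parts of $\Theta$ separately. Note that $N_{ii}^2\le\epsilon_1$ and that each row and column of $N$ has squared norm at most $n\epsilon_1$.

First let $\Theta=\operatorname{diag}(\theta)$ with $|\theta|\le1$. Then $q(\Theta N)\le2\epsilon_1$, and
$$q(C\Theta D)=n^{-1}\theta^\top(C^2\circ D^2)\theta+|(C\circ D)\theta|^2\le\epsilon_2+\epsilon_3 .$$
Also $|e^\top Le|\le4|C_{ij}|$, so the last term of (9) is at most $16\epsilon_3$.

Now let $\|\Theta\|\le n^{-1/2}$. Again $q(\Theta N)\le2\epsilon_1$, and $\|C\Theta D\|^2/n\le\epsilon_4$. The entry $(C\Theta D)_{ii}$ is the inner product of $\Theta$ with $(Ce_i)(De_i)^\top$, and these $n$ matrices have Gram matrix $C^2\circ D^2$. Hence $\sum_i(C\Theta D)_{ii}^2\le\epsilon_2$. The last term of (9) is $\lesssim n^{-1}\|L\|^2\max_i|De_i|^2\le4\epsilon_4$.

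By Step 2, $\operatorname{var}\Psi\to0$, and so $\operatorname{var}(\mathcal E(W)^{1/2})\to0$. Since $E\mathcal E(W)=O(1)$, it follows that $E|\mathcal E(W)-E\mathcal E(W)|\to0$.

*Step 4: conclusion.* Step 3 applies equally to $W\pm W'$. By polarization and (7), $\mathcal E(W,W')\to1$ in $L^1$.

Take $F=e^{itW}$ in (7) and use $\nabla_{ij}F=itF\nabla_{ij}W+O(t^2(\nabla_{ij}W)^2)$. The remainder tends to zero by the Cauchy–Schwarz inequality, (8) and $E\mathcal E(W')=O(1)$. Thus $f(t)=Ee^{itW}$ satisfies $f'(t)=-tf(t)+o(1)$, uniformly on bounded sets. Hence $f(t)\to e^{-t^2/2}$. $\square$

### Proof of Theorem 2

We prove this first because Theorem 1 uses it. By conditioning on the responses along almost surely convergent subsequences, we may take $A$ nonrandom. Permuting the rows of $X$ changes neither its law nor $\sigma$. By Lemma 1, $T^*$ therefore has the law of $W_1+W_2$, where
$$W_1=\frac{n\,a^\top b^\pi}{(n-2)\sigma},\qquad W_2=\operatorname{tr}(CD^\pi),\qquad C=\frac{\sqrt{m_2}}{n\sigma}\dot A,\qquad D=\frac n{\sqrt{m_2}}\dot B .$$
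The sum has variance one given $X$. Lemma 2 gives
$$\sigma^{-2}=O_P(n^2/m_2),\qquad \sum_{i,j} D_{ij}^4=O_P(n^2),\qquad \|D\|_{op}=O_P(n/\sqrt m).\tag{10}$$

Under (ii), the hypotheses of Lemma 3 thus hold in probability, with $na/((n-2)\sigma)$ in place of $a$. They hold with nonrandom bounds on events of probability arbitrarily close to one. Applying the lemma conditionally on $X$ gives $T^*\Rightarrow N(0,1)$. By (3), the coefficients of $G(\dot A)$ are at most $\|\dot A\|_{op}/\sqrt m$ in absolute value. So $G(\dot A)\Rightarrow N(0,1)$ as well.

Under (i), Lemma 2(a) and (10) give $\operatorname{var}(W_1\mid X)=O_P(m|a|^2)=o_P(1)$. With Lemma 2(c), this shows that
$$n^2\sigma^2/(2m_2)\to1\ \text{ in probability, under (i) with } m=o(n).\tag{11}$$
If $m\to\infty$, the preceding argument applies to $W_2$ alone.

It remains to treat constant $m$. Then $U^\top U/n\to I$ in probability, and $E\|V^\top\dot AV\|^2=m_1^2+m_2\lesssim m_2$. Since $\operatorname{tr}(\dot A\dot B)=\operatorname{tr}\{(U^\top U)^{-1}V^\top\dot AV\}$, (11) gives
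$$T^*=(2m_2)^{-1/2}\sum_{i\ne j}\dot A_{ij}v_i^\top v_j+o_P(1).$$
We use Lindeberg replacement, as in Rotar' (1979), changing the $v_i$ to $g_i\sim N(0,\Gamma)$ one at a time. At step $i$ the sum is affine in $v_i$, with linear part $\sqrt{2/m_2}\,v_i^\top w_i$. The vector $w_i$ is independent of $v_i$ and $g_i$, is centered, has bounded kurtosis, and has covariance $|\dot Ae_i|^2\Gamma$. Hence
$$E(v_i^\top w_i)^4\lesssim E|\Gamma^{1/2}w_i|^4\lesssim m_2^2|\dot Ae_i|^4,$$
and likewise with $g_i$ in place of $v_i$. The first two moments of $v_i$ and $g_i$ agree. By Taylor's formula, the characteristic function changes in total by
$$O\Big(|t|^3\sum_i|\dot Ae_i|^3\Big)=O\big(|t|^3\max_i|\dot Ae_i|\big)\to0 .$$
The final sum has the law of $G(\dot A)$. $\square$

### Proof of Theorem 1

We may take $A$ nonrandom with $\|A\|=1$, so that $\operatorname{tr}A=\sqrt r\ge1$. The random case follows along almost surely convergent subsequences. This reduction also works for necessity, because only four sequences of predictor laws are used.

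*Sufficiency.* We have $\sum_iA_{ii}^2=r/n+\delta$. Also $|Ae_i|^2\le A_{ii}$, since $0\preceq A\preceq I$. By (2),
$$r/n+\delta\to0\quad\Longrightarrow\quad\|A-\dot A\|\to0\ \text{ and }\ \max_i|\dot Ae_i|\to0.\tag{12}$$
If $\Lambda\to0$, Theorem 2(i) therefore applies. By the isometry in the Preliminaries, $d_K(T^*,G(A))\to0$.

Put $Y=n\operatorname{tr}(PA)/\sqrt r$ and $s=\sqrt{2m_2/r}$. Lemma 2(a), (3) and (11) give
$$\frac{Y-m_1}s=\frac{n\sigma}{\sqrt{2m_2}}T^*+\frac1s\Big(\frac{n\operatorname{tr}B}{n-1}-m_1\Big)=(1+o_P(1))T^*+O_P(\sqrt{r/n}).$$
In particular $Y=O_P(m_1)$ and $Y-m=O_P(1+s)$. Since $mT=Y(n-m)/(n-Y)$,
$$\frac{mT-Y}s=\frac{Y(Y-m)}{s(n-Y)}=O_P\Big(\frac{m+\sqrt{mr}}n\Big)=o_P(1).$$
As $(mM-m_1)/s=G(A)$, we conclude that $d_K(T,M)\to0$.

*Necessity.* Fix $p$ with $\limsup m/n<p<1$. Let $\zeta$ be Bernoulli$(p)$, let $\varsigma$ be a symmetric sign, and let $g\in\mathbb R^m$ and $g'\in\mathbb R^{m-1}$ be standard normal, all independent. We use the predictor laws of
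$$\text{L1}:\ g,\qquad \text{L2}:\ \zeta g,\qquad \text{L3}:\ ((1-\zeta)\varsigma,\ \zeta g'),\qquad \text{L4}:\ (1-\zeta,\ \zeta g').$$
The first three have $\rho=1$, and L4 has $\rho=p$.

Each law satisfies (C1), since after centering it consists of at most two uncorrelated blocks of bounded kurtosis. For (C2), note that $X^\top X$ is block diagonal under L3 and L4. It then suffices that the smallest singular value of an $N\times m$ standard normal matrix exceeds $\sqrt N-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

We need the moments of the projection $P_0$ onto the columns of an $N\times m$ standard normal matrix $\mathcal G$, where $N\ge m$. For symmetric $D$, put $Z_0=\{N\operatorname{tr}(P_0D)-m\operatorname{tr}D\}/\sqrt{2m}$. Then
$$EZ_0=0,\qquad EZ_0^2=\frac{N(N-m)}{(N-1)(N+2)}\Big(\|D\|^2-\frac{(\operatorname{tr}D)^2}N\Big),\qquad EZ_0^4\le15\|D\|^4.\tag{13}$$
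For the first two identities, diagonalize $D$. The diagonal entries of $P_0$ are exchangeable Beta$(m/2,(N-m)/2)$ variables with sum $m$, which determines their covariances. For the inequality, independence of the polar factors of $\mathcal G$ gives $E(\mathcal G\mathcal G^\top\mid P_0)=NP_0$. Jensen's inequality then reduces it to the bound for Gaussian quadratic forms.

Suppose the mixture is valid. Pass to a subsequence on which $m/n\to c<1$, $r/n\to c'$, and $G(A)$ with $\rho=1$ converges weakly to some $G$. It suffices to show that $\Lambda\to0$ on this subsequence. Put
$$Z=\frac{n\operatorname{tr}(PA)-m\sqrt r}{\sqrt{2m}},\qquad \tilde T=\sqrt{mr/2}\,(T-1),\qquad \tilde M=\sqrt{mr/2}\,(M-1).$$
Whenever $T$ is finite, its definition gives
$$Z=\frac{(1-m/n)\,\tilde T}{1+n^{-1}\sqrt{2m/r}\,\tilde T}.\tag{14}$$
Under L1–L3 we have $\tilde M=G(A)$, so $Z\Rightarrow(1-c)G$. As in Li et al. (2026), fourth-moment bounds will let us compare variances.

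*First, $c'=c$.* Under L1, (13) shows that $Z^2$ is uniformly integrable and that $EZ^2\to(1-c)(1-c')$. This limit must equal $(1-c)^2$.

*Second, $c=0$.* Suppose $c>0$, so that $m\to\infty$ and $r/m\to1$. Build L3 and L4 from the same $\zeta_i$ and $g_i'$. In both cases $P=ff^\top/|f|^2+P'$, where $f$ is the first column of $X$ and $P'$ is common to the two designs.

The entries of $f$ are i.i.d. and bounded, with variance $\rho(1-p)$. Since $A\mathbf 1=0$, we have $f^\top Af=\rho(1-p)\sqrt r+O_P(1)$. Also $|f|^2/n\to1-p$ in probability. The term $ff^\top/|f|^2$ therefore contributes $\rho/\sqrt2+o_P(1)$ to $Z$. Comparing with L3, we find under L4 that
$$Z\Rightarrow(1-c)G-(1-p)/\sqrt2 .$$
On the other hand, changing $\rho$ from $1$ to $p$ lowers $\tilde M$ by $(1-p)\sum_i\lambda_i(A)\varrho_i/\sqrt{2m}$, which tends to $(1-p)/\sqrt2$ in probability. Validity under L4 and (14) now give
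$$Z\Rightarrow(1-c)\{G-(1-p)/\sqrt2\}.$$
The two limits have different means, a contradiction. Thus $c=c'=0$.

*Third, $m\delta\to0$.* Work under L2. Let $J=\{i:\zeta_i=1\}$ and $N=\#J$, and let $A_J$ be the principal submatrix on $J$. The event $\Omega=\{|N/n-p|\le n^{-1/3}\}$ has probability tending to one.

Put $L=\sqrt m\sum_ia_i(\zeta_i-p)$. Applying (13) to $A_J$ gives, uniformly on $\Omega$,
$$E(Z\mid J)=\frac{nL}{\sqrt2N},\qquad \operatorname{var}(Z\mid J)=\frac{\|A_J\|^2}{p^2}+o(1),\qquad E[\{Z-E(Z\mid J)\}^4\mid J]=O(1).$$
Here we used $m/n\to0$ and $(\operatorname{tr}A_J)^2\le r=o(n)$. Since $Z$ is tight, so is $L$.

We have $EL^2=p(1-p)m\delta$ and $EL^4\lesssim(m\delta)^2$. By the Paley–Zygmund inequality, tightness forces $m\delta=O(1)$. Hence $Z^21_\Omega$ is uniformly integrable, and $E(Z^2;\Omega)\to1$. But $E\|A_J\|^2\ge p^2$, so
$$E(Z^2;\Omega)\ge1+\frac{1-p}{2p}\,m\delta+o(1).$$
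Therefore $m\delta\to0$, and $\Lambda\to0$. $\square$

### Proof of Lemma 4

By the polar decomposition, $F\Theta F^\top=Q^{1/2}\Xi Q^{1/2}$ for a symmetric $\Xi$ with $\|\Xi\|\le\|\Theta\|$. In an eigenbasis of $Q$, with eigenvalues $q_i$, set
$$Y_{ij}=\frac{\sqrt{q_iq_j}}{q_i+q_j}\,\Xi_{ij},$$
where $0/0=0$. Then $\|Y\|\le\|\Theta\|/2$ and $QY+YQ=F\Theta F^\top$. It follows that $A^2\preceq(Q+Y)^2$.

The square root is operator monotone, so $A\preceq|Q+Y|=Q+Y+2(Q+Y)_-$. The norm of the negative part $(Q+Y)_-$ is the distance from $Q+Y$ to the positive semidefinite cone, and is thus at most $\|Y\|$. Take $Q'=Y+2(Q+Y)_-$. $\square$

### Proof of Theorem 3

Centering $\phi$ does not change $\tilde S$. So we may take $\phi_i=\phi(y_i)=((\lambda_j^*)^{1/2}\varphi_j(y_i))_j$, with mean zero and covariance $\Sigma=\operatorname{diag}(\lambda_j^*)$. Put $\tilde\phi_i=\phi_i-\bar\phi$ and $\hat\Sigma=n^{-1}\sum_i\tilde\phi_i\otimes\tilde\phi_i$.

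By the strong law in the space of trace-class operators, $\hat\Sigma\to\Sigma$ almost surely in trace norm. Hence $\|A\|^2/n^{2\gamma}\to\operatorname{tr}\Sigma^{2\gamma}\in(0,\infty)$, and almost surely
$$r+n\delta\asymp\frac1n\sum_i(n^{1-\gamma}A_{ii})^2.\tag{15}$$

(a) By Theorem 1, it suffices to show $r/n+\delta\to0$. For $\gamma=1$,
$$\frac1{n^2}\sum_iA_{ii}^2\le16\,\frac{\max_i|\phi_i|^2}n\cdot\frac1n\sum_i|\phi_i|^2\to0 .$$
For $\gamma=1/2$, order the eigenvalues of $\hat\Sigma$ decreasingly. For any $J$, the Cauchy–Schwarz inequality gives
$$\frac{\operatorname{tr}A}n\le\Big(\frac{J\operatorname{tr}\hat\Sigma}n\Big)^{1/2}+\Big(\sum_{j>J}\lambda_j(\hat\Sigma)\Big)^{1/2}.$$
Thus $\operatorname{tr}A/n\to0$. Since $0\le A_{ii}\le|Ae_i|=|\tilde\phi_i|$, for every $t>0$ we have
$$\frac1n\sum_iA_{ii}^2\le\frac{t\operatorname{tr}A}n+\frac1n\sum_i|\tilde\phi_i|^21\{|\tilde\phi_i|>t\}.$$
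Let $n\to\infty$ and then $t\to\infty$, and use (15).

(b) We show that
$$n\sum_iA_{ii}^2/\|A\|^2=O_P(1),\qquad n\max_iA_{ii}^2/\|A\|^2=o_P(1).\tag{16}$$
For $\gamma=1$ this follows from $A_{ii}=|\tilde\phi_i|^2$ and $E|\phi_1|^4<\infty$.

For $\gamma=1/2$, put $f_i=((\lambda_j^*)^{1/4}\varphi_j(y_i))_j$. These vectors have covariance $\Sigma^{1/2}$, and $E|f_1|^4=E\kappa_{1/2}^2<\infty$. Let $F$ have rows $n^{-1/4}(f_i-\bar f)$, and let $Q=FF^\top$. Then $A^2=F(n\Sigma)^{1/2}F^\top$, $\sum_iQ_{ii}^2=O_P(1)$ and $\max_iQ_{ii}=o_P(1)$. Consider
$$\Theta=(n\Sigma)^{1/2}-F^\top F=\frac1{\sqrt n}\sum_i(\Sigma^{1/2}-f_i\otimes f_i)+\sqrt n\,\bar f\otimes\bar f .$$
The first term has mean squared norm at most $E|f_1|^4$, and the second has norm $o_P(1)$.

Let $J=\#\{j:\lambda_j^*\ge n^{-1/2}\}$, and let $\Theta_J$ be the leading $J\times J$ block of $\Theta$, extended by zeros. By dominated convergence, $E\sum_{\max(j,l)>J}f_{1j}^2f_{1l}^2\to0$. Hence $\|\Theta-\Theta_J\|=o_P(1)$.

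On the first $J$ coordinates $(n\Sigma)^{1/2}\succeq n^{1/4}I$, while $\|\Theta_J\|=O_P(1)$. So $\Theta_J\preceq(n\Sigma)^{1/2}/2$ with probability tending to one. On this event,
$$A^2/2\preceq F\{(n\Sigma)^{1/2}-\Theta_J\}F^\top=Q^2+F(\Theta-\Theta_J)F^\top .$$
Lemma 4 gives $0\le A_{ii}\le\sqrt2(Q_{ii}+Q'_{ii})$ with $\|Q'\|=o_P(1)$. This proves (16).

By (16), $m/n\le\Lambda=O_P(m/n)$, and Theorem 1 gives the first assertion. For the second, (12) applies, and we rescale so that $\|\dot A\|=1$. If $m/n\to0$, condition (i) of Theorem 2 holds. If $m/n\to c>0$, then $\sum_ia_i^4=o_P(n^{-2})$ by (16), $\sum_jb_j^4\le n$, and $\sigma^{-4}=O_P(n^2)$ by (10). So condition (ii) holds.

(c) First, $r=O_P(1)$. This is clear for $\gamma=1$. For $\gamma=1/2$, the operator $F$ above is still well defined, and $\operatorname{tr}A$ is the trace norm of $n^{1/4}F\Sigma^{1/4}$. This is at most $n^{1/4}\|F\|\,\|\Sigma^{1/4}\|=O_P(\sqrt n)$.

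Next, for $\epsilon>0$ we have $\tilde S^\gamma\succeq\tilde S(\tilde S+n\epsilon I)^{\gamma-1}$, and therefore
$$n^{1-\gamma}A_{ii}\ge\langle\tilde\phi_i,(\hat\Sigma+\epsilon I)^{\gamma-1}\tilde\phi_i\rangle .$$
By the strong law, the lower limit of the right side of (15) is at least
$$E\{\langle\phi_1,(\Sigma+\epsilon I)^{\gamma-1}\phi_1\rangle^2;\ |\phi_1|\le1/\epsilon\}.$$
This increases to $E\kappa_\gamma^2=\infty$ as $\epsilon\downarrow0$. Thus $n\delta\to\infty$ in probability. If $m/n\to0$ slowly enough, then $m\delta\to\infty$ in probability, and Theorem 1 applies. $\square$

### Proof of Proposition 1

For both statistics, the law of $A$ is invariant under rotations of $\mathbf 1^\perp$. Condition on its eigenvalues and apply (13) to a rank-one projection in dimension $n-1$. This shows that $a_i$ has mean zero and variance $O(\|A\|^2/n^2)$. Hence $\delta=O_P(1/n)$. Since $r\le\operatorname{rank}A\le k$, the condition $m+k=o(n)$ implies $\Lambda\to0$.

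Conversely, $\operatorname{tr}\tilde S\sim\chi^2_{(n-1)k}$ and $E\|\tilde S\|^2=(n-1)k(n+k)$. So $1/r=O_P(1/n+1/k)$ for $A=\tilde S$. By Hölder's inequality, $r$ is at least as large for $\tilde S^{1/2}$ as for $\tilde S$. In either case, $\Lambda\to0$ forces $m+k=o(n)$. $\square$

### Proof of Proposition 2

The kernel is bounded, so Theorem 3(b) covers $T_{pseudo}$. Let $A=\tilde S^{1/2}$. The proof of Theorem 3 gives $\|A\|^2\asymp n$, $\operatorname{tr}A/n\to0$ and $r/n\to0$. By Theorem 1, it remains to show that $|a|^2$ has exact order $n^{1/\beta}$ in probability.

Let $N_0$ be the number of observed categories, and let $N_1$ be the number observed exactly once. Their orders are classical (Karlin, 1967), and we verify what is needed:
$$EN_0\le\sum_j\min(1,np_j)\lesssim n^{1/\beta},\qquad EN_1\ge\sum_{j\ge n^{1/\beta}}np_j(1-p_j)^{n-1}\gtrsim n^{1/\beta}.$$
Deleting an observation changes $N_1$ by at most one, and only if its category has size at most two. The Efron–Stein inequality gives $\operatorname{var}N_1\le2EN_0$. So $N_1/EN_1\to1$ in probability.

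If $y_i=y_j$, then $e_i-e_j\in\ker\tilde S=\ker A$, so $A_{ij}=A_{ii}$. For a subject $i$ in a category of size $l$, it follows that $lA_{ii}^2\le\tilde S_{ii}\le2$. Thus $|a|^2\le\sum_iA_{ii}^2\le2N_0$.

Finally, consider vectors with zero sum that are supported on the $N_1$ subjects in singleton categories. They are fixed by $H$ and $S$, and hence by $A$. So $A$ dominates the projection onto these vectors, and $A_{ii}\ge1-1/N_1$ for each such subject. Therefore $|a|^2\ge N_1(1-o_P(1))$. $\square$

## References

Anatolyev S (2012). Inference in regression models with many regressors. *J. Econometrics* 170.

Barbour A D, Eagleson G K (1986). Random association of symmetric arrays. *Stochastic Anal. Appl.* 4.

Box G E P, Watson G S (1962). Robustness to non-normality of regression tests. *Biometrika* 49.

Calhoun G (2011). Hypothesis testing in linear regression when $k/n$ is large. *J. Econometrics* 165.

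Chatterjee S (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

Chen J, et al. (2012). Associating microbiome composition with environmental covariates using generalized UniFrac distances. *Bioinformatics* 28.

Davidson K R, Szarek S J (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

Diaconis P, Shahshahani M (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57.

Edelmann D (2026). Approximating the null distribution of generalized distance covariance. arXiv:2608.23793.

Gretton A, Fukumizu K, Harchaoui Z, Sriperumbudur B K (2009). A fast, consistent kernel two-sample test. *Adv. Neural Inf. Process. Syst.* 22.

Karlin S (1967). Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* 17.

Li Y, Pan G, Zhou W (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

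Liu X, Zhou Y, Xu W (2026). Testing the conditional significance of high-dimensional predictors for random objects. arXiv:2612.47555.

Mantel N (1967). The detection of disease clustering and a generalized regression approach. *Cancer Res.* 27.

McArdle B H, Anderson M J (2001). Fitting multivariate models to community data: a comment on distance-based redundancy analysis. *Ecology* 82.

McArtor D B, Lubke G H, Bergeman C S (2017). Extending multivariate distance matrix regression with an effect size measure and the asymptotic null distribution of the test statistic. *Psychometrika* 82.

Minas C, Montana G (2014). Distance-based analysis of variance: approximate inference. *Stat. Anal. Data Min.* 7.

Oliveira R I (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Rotar' V I (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* 9.

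Shi Y, Zhang W, Liu A, Li Q (2021). Distance-based regression analysis for measuring associations. arXiv:2105.10145.

Stein C (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Steinberger L (2016). The relative effects of dimensionality and multiplicity of hypotheses on the $F$-test in linear regression. *Electron. J. Stat.* 10.

Székely G J, Rizzo M L (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42.

Xia L, Feng O Y, Feng Y, Xu M, Samworth R J (2026). Is the regression $F$-test doubly robust? arXiv:2609.39905.

Zapala M A, Schork N J (2006). Multivariate regression analysis of distance matrices for testing associations between gene expression patterns and related variables. *Proc. Natl. Acad. Sci. USA* 103.

Zhang K, Peters J, Janzing D, Schölkopf B (2012). Kernel-based conditional independence test and application in causal discovery. arXiv:1202.3775.

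Zhang X (2026). U-centering as subset ANOVA: edge regression and higher-order theory. arXiv:2608.01364.

Zhao L, Bai Z, Chao C-C, Liang W-Q (1997). Error bound in a central limit theorem of double-indexed permutation statistics. *Ann. Statist.* 25.
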